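# A Sharp Limit on Instrument Selection under Equilibrium Feedback in Linear Models with Many Controls

Claude

*Autonomous unpublished manuscript*

> **Abstract.** We determine how large a class of instruments can be searched when the endogenous variable, like an equilibrium price, responds in an unknown way to the shocks of other observations. The model is linear, with independent sub-Gaussian structural errors, strong identification, sparse high-dimensional controls, and a Lipschitz bound $\rho$ on this response. Take any bounded class of instruments whose fat-shattering dimension $D$ is $o(n)$ at each fixed scale. Root-$n$ Wald inference, uniformly over designs, is possible if and only if $\rho D=o(\sqrt n)$ at each fixed scale. A fixed amount of feedback therefore raises the required sample size from $D$ to $D^2$, and neither sample splitting nor any other method avoids this. The limit is reached by selecting the instrument from data to which noise has been added. For a $k$-sparse first stage and a well-conditioned design with $k$ jointly strong instruments, the condition becomes $\rho k=o(\sqrt n)$, and a randomly rounded Lasso attains it. Without controls, we also find the exact minimax error beyond this threshold.

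## 1. Model and Estimation Approach

We work with the instrumental variables model of Chernozhukov, Hansen and Spindler (2015), hereafter CHS, written for the whole sample as
$$
y=\alpha_0 d+X\beta_0+\varepsilon,\qquad d=m+u,\qquad m=\mathrm E[d]. \tag{1}
$$
The rows $x_i$ of $X$ are controls, and $z_i$ is the exogenous information from which instruments for unit $i$ are built. The *design* $(x_i,z_i)_{i\le n}$ is held fixed.

CHS select controls and instruments by Lasso. They obtain uniformly valid inference when the number $s_n$ of relevant variables satisfies $s_n^2\log^3p/n\to0$. For controls, a square-root restriction cannot in general be avoided (Cai and Guo, 2017). For instruments it looks like an artifact. With independent observations, one can learn the instrument on one subsample and use it on another. This allows nearly $n$ relevant instruments (Belloni et al., 2012) and general machine learners (Chernozhukov et al., 2018).

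The application in CHS shows why that argument may be unavailable. There $d_i$ is the price of a car, and the instruments are characteristics of other cars, following Berry, Levinsohn and Pakes (1995). These instruments are relevant because prices respond to the quality of other products. But $\varepsilon_j$ is also part of the quality of product $j$, so the same mechanism makes $d_i$ respond to $\varepsilon_j$. Prices in a training sample then carry the errors of the held-out sample. We ask how much instrument selection remains possible.

Write $\langle v,w\rangle_n=v'w/n$ and $\|v\|_n=\|v\|/\sqrt n$. A vector $w$ is $\tau$-sub-Gaussian if $\mathrm Ee^{a'w}\le e^{\tau^2\|a\|^2/2}$ for all $a$. Limits are taken along arbitrary sequences of models, so conclusions are uniform. The constants $\kappa$, $B\ge0$ and $\underline\sigma\in(0,1]$ are fixed, while $p$, $s$ and $\rho\in[0,1/2]$ may depend on $n$. Put $\ell=\log(p\vee n)$.

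**Condition F (feedback).** *There are independent standard normal vectors $\xi_1,\dots,\xi_n$ such that $\varepsilon_i$ is a function of $\xi_i$ and $d$ is a function of $\xi=(\xi_1,\dots,\xi_n)$. Both $\varepsilon$ and $u$ are 1-sub-Gaussian, $\mathrm E\varepsilon_i^2\ge\underline\sigma^2$, and $\|m\|_n\le1$. For every set $T$ of observations,*
$$
\|d_T(\xi)-d_T(\tilde\xi)\|\le\rho\|\xi-\tilde\xi\|\quad\text{whenever }\xi_T=\tilde\xi_T. \tag{2}
$$

The errors may be non-normal and heteroscedastic. Ordinary endogeneity, the response of $d_i$ to its own shock, is not restricted by (2), and $\rho=0$ gives independent observations. The researcher does not know which units affect which. Every fixed instrument remains valid, so any difficulty is due to selection.

**Condition C (controls).** *There are at most $p$ controls, possibly none, with $|x_{ij}|\le1$. The support $S$ of $\beta_0$ has at most $s$ elements, and $s^2\ell^2/n\to0$. Moreover $\|\Delta\|_1^2\le\kappa s\|X\Delta\|_n^2$ whenever $\|\Delta_{S^c}\|_1\le2\|\Delta_S\|_1$.*

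Let $\lambda=(B+4)\sqrt{n\ell}$. Given a training set $T$, the admissible instruments are
$$
\mathcal B_T=\{v\in\mathbb R^n:\ v_T=0,\ \|v\|_n\le1,\ \|v\|_\infty\le n^{1/8},\ \|X'v\|_\infty\le\lambda\}.
$$
The last constraint is a sample version of the orthogonality condition of CHS, imposed directly as in Javanmard and Montanari (2014).

**Algorithm 1.**

1. *Place each observation in $T$ independently with probability $\nu\le1/2$.*
2. *Using $d_T$, choose $\hat v$, possibly at random, from a countable list of elements of $\mathcal B_T$. The list may depend on the design and on $T$.*
3. *Let $(\tilde\alpha,\hat\beta)$ minimize $\lambda\|b\|_1+n^{-1/8}|\hat v'(y-ad-Xb)|$ over $(a,b)$, subject to $\|X'(y-ad-Xb)\|_\infty\le\lambda$.*
4. *With $\hat\varepsilon=y-\hat\alpha d-X\hat\beta$, report*
$$
\hat\alpha=\frac{\hat v'(y-X\hat\beta)}{\hat v'd},\qquad \hat\sigma=\frac{(\sum_i\hat v_i^2\hat\varepsilon_i^2)^{1/2}}{|\hat v'd|}.
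$$

Step 3 is a linear program in the style of Gautier and Tsybakov (2011). The important step is the second. Let $q_j(e)$ be the probability of choosing the $j$th instrument when $d_T=e$. We say that the rule has *sensitivity* $\mathcal J$ if, for every $T$, the functions $\sqrt{q_j}$ are Lipschitz and
$$
4\sum_j\|\nabla\sqrt{q_j}(e)\|^2\le\mathcal J\quad\text{for almost every }e.
$$

**Proposition 1.** *Assume F and C. Suppose the rule in step 2 has sensitivity $\mathcal J$, and that $\hat v'd\ge cn$ with probability tending to one for some $c>0$.*

*(a) $\sqrt n(\hat\alpha-\alpha_0)=O_P(1+\rho\sqrt{\mathcal J})$.*

*(b) If $\rho^2\mathcal J\to0$, then*
$$
(\hat\alpha-\alpha_0)/\hat\sigma\rightsquigarrow\mathcal N(0,1)\quad\text{and}\quad\sqrt n\,\hat\sigma=O_P(1). \tag{3}
$$
*If also $\mathrm E\varepsilon_i^2=\sigma^2$ for all $i$, then $\hat\sigma=(1+o_P(1))\sigma\|\hat v\|/\hat v'd$.*

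*(c) Any rule that chooses from a list of $N$ instruments has sensitivity $2\omega^{-2}\log N$ when it is applied to $d_T+\omega\zeta$, where $\zeta$ is an independent standard normal vector.*

Part (c) places no restriction on how the choice is made. It covers stepwise regression or an informal search, provided that the search sees only the noisy data.

The ingredients have precedents. Russo and Zou (2016) and Xu and Raginsky (2017) bound selection bias by mutual information, and Banerjee (2026) bounds coverage error in a similar way. Tian and Taylor (2018) and Zrnic and Jordan (2023) randomize selection. The two information inequalities we use are close to those of Raginsky (2016) and Barnes, Han and Özgür (2020). The next section shows that, in combination, they reach the limit of what any method can do.

## 2. The Limit on Instrument Selection

Let $\mathcal F_n$ be any class of functions of $z$ with values in $[-1,1]$. Its *fat-shattering dimension* $D_n(\gamma)$ is the largest $k$ for which there are points $t_1,\dots,t_k$ and levels $r_1,\dots,r_k$ with the following property: for every sign vector $\varsigma$, some $f\in\mathcal F_n$ satisfies $\varsigma_j(f(t_j)-r_j)\ge\gamma$ for all $j$. For a $\{-1,1\}$-valued class and $\gamma\le1$, this is the Vapnik–Chervonenkis (VC) dimension.

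Fix $\gamma\in(0,1/3]$. The candidate instruments and the strength of the best one are
$$
\mathcal V=\{v=(f(z_i))_{i\le n}:\ f\in\mathcal F_n,\ \|v\|_n\ge\gamma,\ \|X'v\|_\infty\le B\sqrt{n\ell}\},\qquad
\mu=\sup_{v\in\mathcal V}\frac{\langle v,m\rangle_n}{\|v\|_n}.
$$
Under homoscedasticity, an oracle who is told the best candidate has standard error $\sigma/(\sqrt n\mu)$.

Let $\mathcal P_n(\gamma)$ contain all designs and distributions that satisfy F, C and $\mu\ge\gamma$. The first stage $m$ need not belong to the class. The *minimax error* $R_n$ is the infimum of those $r$ for which some estimator satisfies $\mathbb P(|\hat\alpha-\alpha_0|>r)\le0.05$ throughout the model. Estimators may be randomized and may use the design, the class and $\rho$.

**Proposition 2.** *Suppose that $D_n(\gamma)=o(n)$ for every fixed $\gamma>0$.*

*(a) The following are equivalent.*

- *(i) For every $\gamma\in(0,1/3]$, some pair $(\hat\alpha,\hat\sigma)$ satisfies (3) uniformly over $\mathcal P_n(\gamma)$.*
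- *(ii) $\rho D_n(\gamma)=o(\sqrt n)$ for every $\gamma>0$.*

*When they hold, a version of Algorithm 1 satisfies (3). Under homoscedasticity it matches the oracle: $\hat\sigma\le(1+o_P(1))\sigma/(\sqrt n\mu)$.*

*(b) Fix $\gamma\in(0,1/3]$. For all large $n$ with $D_n(3\gamma)\ge1$,*
$$
\max\Big\{\frac1{\sqrt n},\frac{\rho D_n(3\gamma)}{4n}\Big\}\ \le\ R_n\ \le\ C\Big(\frac1{\sqrt n}+\frac{\rho D_n(c\gamma^2)}{n}\Big),
$$
*where $c>0$ is absolute and $C$ depends only on $\gamma$ and the fixed constants.*

*(c) If $\mathcal F_n$ is convex and closed under negation, (a) and (b) remain true when the first stage is required to be of the form $m=(f(z_i))_{i\le n}$ with $f\in\mathcal F_n$.*

For a class of VC dimension $D=o(n)$, the minimax error is thus of exact order $n^{-1/2}+\rho D/n$. Conventional inference needs
$$
n\gg D+\rho^2D^2 .
$$
At $\rho=0$ this is the familiar guarantee for sample splitting. At any fixed $\rho>0$ it is a square-root condition like that of CHS.

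The lower bound holds with no controls and with independent standard normal errors. It comes from two economies that have different values of $\alpha_0$ and generate exactly the same distribution of data. The upper bound adds noise of order $\sqrt{n/(D+\log n)}$ to each training observation and picks the best-fitting instrument from a finite net. That search need not be fast.

## 3. Sparse Example

Suppose first that $z\in[-1,1]^p$ and that $\mathcal F_n$ consists of the $k$-sparse linear functions of $z$, clipped to $[-1,1]$, with $2k\le p$. Then $D_n(\gamma)\asymp k\log(p/k)$ for $\gamma\le1$.

The upper bound on $D=D_n(\gamma)$ follows from Sauer's lemma, which gives $2^D\le\binom pk(eD/k)^k$ when $D\ge k$. For the lower bound, divide the coordinates into $k$ blocks. For each block take $\lfloor\log_2\lfloor p/k\rfloor\rfloor$ points that vanish outside it, such that every sign pattern on these points appears in some coordinate of the block. Choosing one coordinate per block then produces any pattern.

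Given $k\log(p/k)=o(n)$, inference over all designs is therefore possible exactly when
$$
\rho^2k^2\log^2(p/k)=o(n).
$$
For fixed $\rho>0$, the restriction that CHS place on the number of instruments is necessary up to logarithmic factors.

When the first stage is exactly sparse and the design is well conditioned, we can say more. Fix a sequence of designs $W=(X,Z)$ with entries in $[-1,1]$, at most $p$ columns, and at least $k$ instruments. Let $k\to\infty$ with $k\ell=o(n)$.

**Condition SE.** *For some $a_n\to\infty$, every principal submatrix of $W'W/n$ of order at most $a_nk$ has eigenvalues in $[1/\kappa,\kappa]$. For each fixed $\nu$, the same holds for $W_T'W_T/(\nu n)$ with probability tending to one.*

Strength is now measured by
$$
\mu_*^2=\max\{2\langle v,m\rangle_n-\|v\|_n^2:\ \|v\|_\infty\le n^{1/8},\ \|X'v\|_\infty\le B\sqrt{n\ell}\}.
$$
When the first constraint is slack, the maximizer is the residual from a Lasso regression of $m$ on $X$. It is the counterpart of the optimal instrument of CHS.

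For fixed $\gamma\in(0,1)$, the *sparse model* consists of the distributions that satisfy F, C, $\mu_*\ge\gamma$, and $m=Wb_0$ with $\|b_0\|_0\le k$.

The design has a *strong block* if there are $k$ instruments, with projection matrix $P$, and a constant $\theta\in(0,1)$ such that $m\sim\mathcal N(0,\theta nP/k)$ has $\mu_*\ge\gamma$ with probability tending to one. Without controls, SE implies this for any $k$ instruments and any $\theta\in(\gamma^2,1)$.

**Algorithm 2.** *Carry out step 2 of Algorithm 1 as follows.*

1. *Compute the Lasso $\tilde b=\arg\min_b\frac12\|d_T-W_Tb\|^2+\lambda\|b\|_1$.*
2. *Let $t=\eta/\sqrt k$ for a small $\eta>0$. Round the coefficients independently. If $\tilde b_j=t(a+x)$ with $a$ an integer and $0\le x<1$, set $\hat b_j=t(a+1)$ with probability $\sin^2(\pi x/2)$, and $\hat b_j=ta$ otherwise.*
3. *Let $\hat v$ be the Euclidean projection of $W\hat b$ onto $\mathcal B_T$.*

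Random rounding is also used to make learning replicable (Impagliazzo et al., 2022). Here it is useful because zero coefficients stay at zero. All the optimization problems involved are convex.

**Proposition 3.** *Consider the sparse model under SE, and let $R_n$ be its minimax error.*

*(a) With small fixed $\eta$ and $\nu$, Algorithm 2 gives $\hat\alpha-\alpha_0=O_P(n^{-1/2}+\rho k/n)$. If $\rho k=o(\sqrt n)$, then (3) holds. In that case, letting $\eta,\nu\to0$ slowly also gives $\hat\sigma\le(1+o_P(1))\sigma/(\sqrt n\mu_*)$ under homoscedasticity.*

*(b) If the design has a strong block, then $R_n\asymp n^{-1/2}+\rho k/n$, and some procedure satisfies (3) uniformly if and only if $\rho k=o(\sqrt n)$.*

*(c) If there are no controls and $\rho k/\sqrt n\to\infty$, then*
$$
R_n=(1+o(1))\,\frac{2\rho k}{n\gamma^2}.
$$

The lower bounds hold even when the identities of the relevant instruments are known. The cost of feedback comes from estimating their weights. In (c), not knowing which instruments matter adds nothing to first order.

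## 4. Market Example

A simple market shows the source of the lower bounds. Products fall into $k$ segments, and $P$ averages within segments. Demand is $y=\alpha_0d+\varepsilon$. Supply is $d=c+\chi Py$, so price equals an unknown segment cost plus a response to segment output. In equilibrium,
$$
d=m+GP\varepsilon,\qquad G=\chi/(1-\chi\alpha_0),\qquad m=c/(1-\chi\alpha_0).
$$
The segment dummies are valid instruments.

**Lemma 1.** *Let $P$ be any orthogonal projection matrix, let $a>0$ and $0\le g\le2\rho$, and put $h=g/(a+g^2)$. Draw $m\sim\mathcal N(0,aP)$ and $\varepsilon\sim\mathcal N(0,I_n)$ independently, and set*
$$
d=m\mp gP\varepsilon,\qquad y=\pm hd+\varepsilon .
$$
*Given $m$ with $\|m\|_n\le1$, both economies satisfy F. The unconditional law of $(y,d)$ is the same in both.*

*Proof.* The off-diagonal blocks of $P$ are those of $P-I_n/2$, which has norm $1/2$. This gives (2), and $u$ is 1-sub-Gaussian because $g\le1$. For either sign, $(y,d)$ is centered normal with $\mathrm{Var}(d)=(a+g^2)P$, $\mathrm{Cov}(y,d)=0$ and $\mathrm{Var}(y)=I_n-hgP$. ∎

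This is the classical ambiguity of Reiersøl (1950) and Leamer (1981). With many unknown coefficients, observed cost shifters behave like unobserved cost shocks.

A pretest cannot detect the problem. Let $P$ have rank $k$, take $a=n/(2k)$, and suppose that $\rho k/\sqrt n\to\infty$. For any fixed $M$ we can choose $g$ so that $h=M/\sqrt n$. Compare the law above with the one having $\alpha_0=0$, no feedback, and $m\sim\mathcal N(0,(a+g^2)P)$. Their Kullback–Leibler divergence is $O(kh^2g^2)=O(M^4/k)$, which tends to zero.

Ordinary sample splitting can fail far below the threshold. Let $v_1,v_2\in\{-1,1\}^n$ be orthogonal and let $P$ project onto their span. Take $d=(v_1+v_2)/2+gP\varepsilon$ with $g>0$ and standard normal $\varepsilon$. Choosing the instrument with the larger training covariance with $d$ selects the one with the larger $v_j'\varepsilon$. The limit of the held-out $t$-statistic then has mean $\sqrt{(1-\nu)/\pi}$. So the randomization in step 2 matters even with two candidates.

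## 5. Conclusion

When the endogenous variable responds to other units' shocks, the amount of instrument selection compatible with conventional inference is governed by $\rho D/\sqrt n$.

Other work on learning from dependent data gives sufficient conditions under more structure. Emmenegger et al. (2025) and Mikusheva, Sølvsten and Jing (2025) use a known pattern of dependence. Cao and Leung (2025) assume mixing and a stable learner, and Chen and Chiang (2026) treat multiway dependence. Balkus, Laith and Hejazi (2026) study cross-fitting that ignores dependence. Their remainder is centered given the training fold, whereas the bias studied here is that conditional mean. We know of no earlier necessary and sufficient condition for general instrument classes under unknown feedback.

Three limits should be kept in mind. Proposition 2 is a worst case over designs, and we do not characterize every class at every design. Weak instruments and dependent structural errors are not covered. Finally, a researcher who knows that the data contain independent markets can split by market and avoid the feedback altogether.

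## Appendix: Proofs

Here $\lesssim$ hides constants that do not depend on $n$. We repeatedly use two standard facts. A $\tau$-Lipschitz function of a standard normal vector is $\tau$-sub-Gaussian about its mean. By Hoeffding's inequality, $\sum_i(1\{i\in T\}-\nu)w_i$ is $(\|w\|/2)$-sub-Gaussian for fixed $w$.

### A.1. Proof of Proposition 1

*Step 1: decoupling.* Let $\mathbb P$ be the joint law of $T$, $\xi$ and the selected index. Let $\mathbb Q$ be the law under which the index is instead drawn with probabilities $\bar q_j=\mathrm E[q_j(d_T)\mid T,\xi_T]$, independently of $\xi_{T^c}$. We claim that
$$
\mathcal I:=\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)\le\rho^2\mathcal J/2. \tag{4}
$$
Condition on $(T,\xi_T)$. The conditional divergence is $\sum_j\mathrm{Ent}(q_j(d_T))$, where $\mathrm{Ent}(V)=\mathrm EV\log V-\mathrm EV\log\mathrm EV$. By (2), $d_T$ is a $\rho$-Lipschitz function of $\xi_{T^c}$. The Gaussian logarithmic Sobolev inequality (Gross, 1975) therefore gives
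$$
\mathrm{Ent}(\psi(d_T)^2)\le2\rho^2\,\mathrm E\|\nabla\psi(d_T)\|^2
$$
for smooth Lipschitz $\psi$.

Apply this to mollifications $\psi_j$ of finitely many $\sqrt{q_j}$, using a common kernel. By convexity, $\sum_j\|\nabla\psi_j\|^2\le\mathcal J/4$ everywhere. The $\psi_j$ converge uniformly to $\sqrt{q_j}$. Passing to the limit, and then increasing the finite set, proves (4).

The Donsker–Varadhan inequality has two consequences. If $V$ is 1-sub-Gaussian under $\mathbb Q$ and $A$ is an event, then
$$
\mathrm E_{\mathbb P}|V|\le\sqrt{2(\mathcal I+\log2)},\qquad
\mathbb P(A)\le\frac{\mathcal I+\log2}{\log(1/\mathbb Q(A))}. \tag{5}
$$
Let $U=\hat v'\varepsilon$. Under $\mathbb Q$ and given $T$, the vector $\hat v$ is independent of $\varepsilon_{T^c}$. It vanishes on $T$ and has $\|\hat v\|^2\le n$. So (5) gives $U=O_P(\sqrt n(1+\rho\sqrt{\mathcal J}))$.

*Step 2: the controls.* With probability tending to one, $\|X'\varepsilon\|_\infty\le\lambda$, $\|d\|\lesssim\sqrt n$ and $\hat v'd\ge cn$. Work on this event, and put
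$$
\Delta=\hat\beta-\beta_0,\quad \delta=\tilde\alpha-\alpha_0,\quad \Lambda=\lambda\|\Delta\|_1,\quad r=\varepsilon-\delta d-X\Delta .
$$
The true parameter is feasible in step 3, so
$$
\lambda\|\Delta_{S^c}\|_1+n^{-1/8}|\hat v'r|\le\lambda\|\Delta_S\|_1+n^{-1/8}|U|. \tag{6}
$$
Since $\delta\,\hat v'd=U-\hat v'r-\hat v'X\Delta$ and $|\hat v'X\Delta|\le\Lambda$, we get $n|\delta|\lesssim|U|+n^{1/8}\Lambda$. Feasibility also gives $\|X'(\delta d+X\Delta)\|_\infty\le2\lambda$. Hence $\|X\Delta\|^2\le2\Lambda+|\delta|\|d\|\|X\Delta\|$, and
$$
\|X\Delta\|^2\lesssim\Lambda+U^2/n+n^{-3/4}\Lambda^2. \tag{7}
$$
If $\lambda\|\Delta_S\|_1\le n^{-1/8}|U|$, then (6) gives $\Lambda\le3n^{-1/8}|U|$. Otherwise (6) gives $\|\Delta_{S^c}\|_1\le2\|\Delta_S\|_1$, and C gives $\Lambda^2\lesssim s\ell\|X\Delta\|^2$. Insert (7) and absorb its last term using $s\ell=o(\sqrt n)$. In both cases,
$$
\Lambda\lesssim s\ell+n^{-1/8}|U|. \tag{8}
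$$
Now $\hat\alpha-\alpha_0=(U-\hat v'X\Delta)/\hat v'd$, which proves (a).

*Step 3: normality.* Suppose $\rho^2\mathcal J\to0$. By (4) and Pinsker's inequality, $\mathbb P$ and $\mathbb Q$ differ by $o(1)$ in total variation. Let $V=\sum_i\hat v_i^2\mathrm E\varepsilon_i^2$. With probability tending to one, $\hat v'd\ge cn$ and $\|d\|\lesssim\sqrt n$, so $V\asymp n$.

Under $\mathbb Q$, condition on $(T,\hat v)$ and use $\|\hat v\|_\infty\le n^{1/8}$. Lyapunov's theorem gives $U/\sqrt V\rightsquigarrow\mathcal N(0,1)$, and Chebyshev's inequality gives $\sum_i\hat v_i^2\varepsilon_i^2/V\to1$ in probability. Both conclusions carry over to $\mathbb P$.

By (8), $\Lambda=o_P(\sqrt n)$. By (7) and (a), $\|\hat\varepsilon-\varepsilon\|^2=O_P(\sqrt n)$. Thus $\sum_i\hat v_i^2(\hat\varepsilon_i-\varepsilon_i)^2=O_P(n^{3/4})$, and (b) follows.

*Step 4: added noise.* Each $q_j$ is either identically zero or smooth and positive. In the second case $\nabla q_j=q_jc_j/\omega$, where $c_j$ is the mean of $\zeta$ given that $j$ is chosen. Jensen's inequality gives
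$$
q_je^{\|c_j\|^2}\le\mathrm Ee^{c_j'\zeta}=e^{\|c_j\|^2/2},
$$
so $\|c_j\|^2\le2\log(1/q_j)$. Therefore
$$
4\sum_j\|\nabla\sqrt{q_j}\|^2=\omega^{-2}\sum_jq_j\|c_j\|^2\le2\omega^{-2}\sum_jq_j\log(1/q_j)\le2\omega^{-2}\log N.\qquad∎
$$

### A.2. Proof of Proposition 2: upper bounds

We use Theorem 1 of Mendelson and Vershynin (2003). There are absolute constants $K,c>0$ such that, for $0<\eta<1$ and any probability measure, a subset of $\mathcal F_n$ that is $\eta$-separated in $L_2$ has at most $(2/\eta)^{KD_n(c\eta)}$ elements.

Fix $\eta\le\gamma^2/12$. Let $v_1,\dots,v_N$ be a maximal $\eta$-separated subset of $\mathcal V$ in $\|\cdot\|_n$. Put
$$
H=\log n+KD_n(c\eta)\log(2/\eta),\qquad \nu=\eta,\qquad \omega=\eta^2\sqrt{n/H}.
$$
Then $\log(nN)\le H=o(n)$. Let $v_j^\circ$ be $v_j$ with its entries in $T$ set to zero. Among the $j$ with $v_j^\circ\in\mathcal B_T$, let $\hat\jmath$ maximize
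$$
\hat\mu_j=\frac1{\eta n\|v_j\|_n}\sum_{i\in T}v_{ji}(d_i+\omega\zeta_i),
$$
and take $\hat v=v_{\hat\jmath}^\circ$. If there is no such $j$, take $\hat v=0$. By Proposition 1(c), we may take
$$
\sqrt{\mathcal J}=\sqrt2\,H/(\eta^2\sqrt n). \tag{9}
$$

It remains to show that $\hat v$ is strong. Let $\mu_j=\langle v_j,m\rangle_n/\|v_j\|_n$, and let $j^*$ maximize $\mu_j$. The net property and $\|m\|_n\le1$ give $\mu_{j^*}\ge\mu-2\eta/\gamma$. Because $j^*$ is nonrandom, Hoeffding's inequality gives $\|X'v_{j^*}^\circ\|_\infty\le(B+1)\sqrt{n\ell}$ with probability tending to one. So $j^*$ is eligible.

The error $\hat\mu_j-\mu_j$ is the sum of three terms, due to the split, to $u$ and to $\zeta$. They are sub-Gaussian with respective parameters
$$
\frac1{2\eta\gamma\sqrt n},\qquad \frac1{\eta\sqrt n},\qquad \frac{\eta}{\sqrt H}.
$$
A union bound gives $\max_j|\hat\mu_j-\mu_j|\le2\eta$ with probability tending to one. On these events,
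$$
\mu_{\hat\jmath}\ge\mu-6\eta/\gamma\ge\gamma/2 .
$$
The same union bound gives $\langle v_j^\circ,d\rangle_n=(1-\eta)\mu_j\|v_j\|_n+o_P(1)$, uniformly in $j$. Hence $\hat v'd\ge\gamma^2n/4$ with probability tending to one. Since $\|\hat v\|_n\le\|v_{\hat\jmath}\|_n$,
$$
\langle\hat v,d\rangle_n/\|\hat v\|_n\ge(1-\eta)(\mu-6\eta/\gamma)-o_P(1). \tag{10}
$$

With $\eta=\gamma^2/12$, Proposition 1(a) and (9) give the upper bound in (b). Under (ii), $\rho H=o(\sqrt n)$ for each fixed $\eta$, so Proposition 1(b) gives (i). We may also let $\eta\to0$ so slowly that $H/(n\eta^2)\to0$ and $\rho H/(\eta^2\sqrt n)\to0$. Then (10) gives the oracle bound on $\hat\sigma$. ∎

### A.3. Proof of Proposition 2: lower bounds

**Lemma 2.** *Suppose that two priors each put probability tending to one on a model, have $\alpha_0=h$ and $\alpha_0=-h$ respectively, and induce the same law of the data. Then $R_n\ge h$ for large $n$. If $\sqrt n\,h$ is bounded away from zero, no procedure satisfies (3) uniformly.*

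*Proof.* If $r<h$, the events $|\hat\alpha\mp h|\le r$ are disjoint. They cannot both have probability $0.95-o(1)$ under the common law.

For the second claim, (3) would make both $t_\pm=(\hat\alpha\mp h)/\hat\sigma$ asymptotically standard normal under that law. Then $\mathrm E[\Phi(t_-)-\Phi(t_+)]\to0$. But $t_--t_+=2h/\hat\sigma$ is positive and bounded away from zero in probability, a contradiction. ∎

For part (c) the first stage must stay inside the class, so the normal prior of Lemma 1 will not do. We replace it with a bounded one.

**Lemma 3.** *Let $A,h>0$ with $hA\le1/2$. There are functions $\Psi_\pm(U,e)$ with values in $[-A,A]$ that have the following properties.*

- *(i) They are $2hA^2$-Lipschitz in $e$.*
- *(ii) For $e\sim\mathcal N(0,1)$ and each $U\in(-1,1)$, $|\mathrm E_e\Psi_\pm(U,e)-AU|\le2hA^2$.*
- *(iii) If $U$ is uniform on $(-1,1)$ and independent of $e$, the law of $(e\pm h\Psi_\pm(U,e),\ \Psi_\pm(U,e))$ does not depend on the sign.*

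*Proof.* Consider the differential equations
$$
\dot\phi_t=Ae_t/2,\qquad \dot e_t=-A\tanh\phi_t .
$$
They generate a Hamiltonian flow, which preserves area and the energy $e^2/2+2\log\cosh\phi$. The flow therefore preserves the density proportional to $e^{-e^2/2}\cosh^{-2}\phi$. Under this density, $e$ is standard normal and $\tanh\phi$ is independently uniform on $(-1,1)$.

Start the flow from this density and define
$$
\Psi=\frac1{2h}\int_{-h}^hA\tanh\phi_t\,dt=\frac{e_{-h}-e_h}{2h}.
$$
The path is determined by either endpoint, so we can write $\Psi=\Psi_\pm(\tanh\phi_{\pm h},e_{\pm h})$. Since $e_h+h\Psi=e_{-h}-h\Psi$, property (iii) follows.

For (i), compare two paths with the same $\phi$ at an endpoint and values of $e$ that differ there by $\delta$. Let $M$ be the largest difference in $\phi$ on $[-h,h]$. The equations give $M\le hA(|\delta|+2hAM)$, so $M\le2hA|\delta|$. The values of $\Psi$ differ by at most $AM$.

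For (ii), the equations give $|\phi_t-\phi_{\pm h}|\le hA(|e_{\pm h}|+1)$. Multiply by $A$ and take expectations. ∎

We now use designs with no controls, and $\varepsilon=\xi\sim\mathcal N(0,I_n)$. Let $k=D_n(3\gamma)\ge1$, with shattered points $t_j$ and levels $r_j$. Necessarily $|r_j|\le1$.

*The parametric term.* Some $f\in\mathcal F_n$ has $|f(t_1)|\ge3\gamma$. Set every $z_i=t_1$ and $d=m=(f(t_1),\dots,f(t_1))'$. This is a normal location model in $\mathcal P_n(\gamma)$. Any test between $\alpha_0=\pm n^{-1/2}$ has an error probability of at least $\Phi(-1)>0.05$. So $R_n\ge n^{-1/2}$.

*The feedback term.* For the rest of (b), and to show that (i) implies (ii), it suffices to consider subsequences with $\rho k\gtrsim\sqrt n$. Then $k\to\infty$, while $k=o(n)$.

Divide the sample into $k$ cells with sizes $n_j$ that differ by at most one. Set $z_i=t_j$ in cell $j$, and let $w_j$ be the indicator vector of that cell divided by $\sqrt{n_j}$. For a constant $a\in(0,1]$ chosen below, put
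$$
A_j=a\sqrt{n_j},\qquad h=\frac{\rho}{2a^2\max_jn_j}\ge\frac{\rho k}{4n}.
$$
Then $\max_jhA_j\to0$, so Lemma 3 provides functions $\Psi_{j,\pm}$. Draw independent uniform parameters $U_j$, and set
$$
d=\sum_j\Psi_{j,\pm}(U_j,w_j'\varepsilon)\,w_j,\qquad y=\pm hd+\varepsilon .
$$
Given the $U_j$, the map from $\varepsilon$ to $d$ is $\rho$-Lipschitz and $\|m\|_\infty\le a$. Thus F holds.

The two signs give the same law of $(y,d)$. In the directions $w_j$ this is Lemma 3(iii). In the orthogonal directions, $d$ vanishes and $y$ is independent standard normal noise. By Lemma 3(ii), $m$ takes the value $m_{(j)}=aU_j+o(1)$ in cell $j$, uniformly in $j$.

For a general class take $a=1$. Let $f$ realize the signs of the $m_{(j)}$, and put $v=(f(z_i))_{i\le n}$. By the law of large numbers,
$$
\langle v,m\rangle_n\ge\sum_j\frac{n_j}n\big(3\gamma|m_{(j)}|+r_jm_{(j)}\big)=\frac{3\gamma}2+o_P(1).
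$$
Since $\|m\|_n\le1$ and $\|v\|_n\le1$, we have $v\in\mathcal V$ and $\mu\ge\gamma$ with prior probability tending to one. Lemma 2 completes (a) and (b).

For (c) take $a=3\gamma$. If $f_\varsigma$ realizes the sign vector $\varsigma$, then $g_\varsigma=(f_\varsigma-f_{-\varsigma})/2$ belongs to $\mathcal F_n$ and satisfies $\varsigma_jg_\varsigma(t_j)\ge3\gamma$. The convex hull of the vectors $(g_\varsigma(t_j))_{j\le k}$ thus has support function at least $3\gamma\|\cdot\|_1$. It therefore contains the cube $[-3\gamma,3\gamma]^k$, and $m$ is generated by a member of $\mathcal F_n$. Finally, $\|m\|_n\to\sqrt3\gamma$ in probability, so $m\in\mathcal V$ and $\mu\ge\gamma$ with probability tending to one. Lemma 2 applies again. ∎

### A.4. Proof of Proposition 3

*Lasso preliminaries.* Suppose $T$ satisfies the bounds in SE, and define the closed convex set
$$
\mathcal U=\{e:\ \|W_T'(e-m_T)\|_\infty\le\lambda/2\}.
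$$
It contains $d_T$ with probability tending to one. For every $e\in\mathcal U$, the standard Lasso bounds under sparse eigenvalue conditions (Bickel, Ritov and Tsybakov, 2009; Belloni and Chernozhukov, 2013) state that every solution satisfies
$$
\|\tilde b(e)\|_0\le Ck,\qquad \|\tilde b(e)-b_0\|^2\le Ck\ell/(\nu^2n), \tag{11}
$$
where $C$ depends only on $\kappa$ and $B$. Lasso fitted values are a nonexpansive function of $e$. By SE and (11), $\tilde b$ is therefore unique and $\sqrt{\kappa/(\nu n)}$-Lipschitz on $\mathcal U$.

For the analysis only, project $d_T$ onto $\mathcal U$ before computing the Lasso, and select nothing if $T$ violates SE. This changes the procedure with probability tending to zero. Proposition 1 applies to the modified rule, since its proof allows the rule to depend on the nonrandom vector $m$.

After this modification, (11) holds everywhere. The gradient of $\tilde b_j$ vanishes almost everywhere on $\{\tilde b_j=0\}$, so
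$$
\sum_j\|\nabla\tilde b_j\|^2\le Ck/(\nu n)\quad\text{almost everywhere}. \tag{12}
$$

*Part (a).* The square roots of the rounding probabilities for coordinate $j$ are Lipschitz functions of $\tilde b_j$. Between grid points they are a sine and a cosine with frequency $\pi/(2t)$. That coordinate therefore contributes $\pi^2t^{-2}\|\nabla\tilde b_j\|^2$ to the sensitivity. Cross terms between coordinates vanish because probabilities sum to one. By (12),
$$
\mathcal J\le Ck/(\nu nt^2)=Ck^2/(\eta^2\nu n).
$$
By (11) and SE, $\|W\hat b-m\|_n\le C\eta$ for large $n$.

Let $Q(v)=2\langle v,m\rangle_n-\|v\|_n^2$, and let $v_0$ attain $\mu_*^2$. It is the projection of $m$ onto a convex set containing zero, so $\|v_0\|_n\le1$. Let $v_0^\circ$ be $v_0$ with its entries in $T$ set to zero. Hoeffding's inequality gives $v_0^\circ\in\mathcal B_T$ with probability tending to one. Chebyshev's inequality gives $Q(v_0^\circ)=(1-\nu)\mu_*^2+o_P(1)$.

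The projection $\bar v$ of $m$ onto $\mathcal B_T$ maximizes $Q$ over that set. It is independent of $u$, so $\langle\bar v,u\rangle_n=o_P(1)$. Projections are nonexpansive, so $\|\hat v-\bar v\|_n\le C\eta$. Consequently,
$$
\frac{\langle\hat v,d\rangle_n^2}{\|\hat v\|_n^2}\ \ge\ 2\langle\hat v,d\rangle_n-\|\hat v\|_n^2\ \ge\ (1-\nu)\mu_*^2-C\eta-o_P(1).
$$
For small $\eta$, the second inequality gives $\hat v'd\ge cn$ with probability tending to one. Proposition 1 now proves (a). The oracle bound follows by letting $\eta,\nu\to0$ sufficiently slowly.

*Part (b).* Take $\beta_0=0$. Apply Lemma 1 to the strong block with $g=2\rho$ and $a=\theta n/k$. Since $\|m\|_n^2\to\theta<1$, both priors concentrate on the sparse model, and
$$
h=(1+o(1))\,2\rho k/(\theta n).
$$
Lemma 2 gives the feedback term and the necessity of $\rho k=o(\sqrt n)$. The term $n^{-1/2}$ follows as in A.3, by taking $d=m$ for any $m$ in the model. Part (a) supplies the upper bounds.

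Without controls, SE gives $P_{ii}\le\kappa k/n$. Hence $\|m\|_\infty\le n^{1/8}$ and $\mu_*=\|m\|_n$ with probability tending to one. So any $\theta\in(\gamma^2,1)$ is allowed, and letting $\theta\downarrow\gamma^2$ gives the lower bound in (c).

*Upper bound in (c): selection.* Fix a small $\nu$ and a large integer $L$. Below, $C$ does not depend on $\nu$ or $L$. Draw $t$ uniformly from $\{2^{-l}/\sqrt k:\ 1\le l\le L\}$. Include each column $j$ in a set $\hat S$, independently, with probability
$$
\sin^2\Big(\frac\pi2\min\{(|\tilde b_j|/t-1)_+,\,1\}\Big).
$$
Let $P$ project onto the selected columns. Given $t$, the calculation in part (a) and (4) show that
$$
\mathcal I\le C\rho^2k/(\nu nt^2)=o(k). \tag{13}
$$
By (11), $\|\tilde b-b_0\|^2=o(kt^2)$. A selected column has $|\tilde b_j|>t$, so $|\hat S|\le k+o(k)$.

An omitted column has $|\tilde b_j|<2t$. It therefore satisfies either $|b_{0j}|\le4t$ or $|b_{0j}|\le2|\tilde b_j-b_{0j}|$. Summing a geometric series over the $L$ values of $t$ gives
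$$
\sum_t t^{-2}\sum_{j:\,|b_{0j}|\le4t}b_{0j}^2\le22k .
$$
Thus, outside a set of values of $t$ with probability at most $22L^{-1/2}$,
$$
\|(I_n-P)m\|^2\le CL^{-1/2}nkt^2\le CL^{-1/2}n. \tag{14}
$$
Condition on such a $t$.

*Upper bound in (c): estimation.* Divide $T^c$ into $J_1$ and $J_2$ by fair coin flips, and put $\nu'=(1-\nu)/2$. A superscript $(r)$ sets the entries outside $J_r$ to zero. The estimator is
$$
\hat\alpha=\frac{y^{(2)\prime}Pd^{(1)}}{d^{(2)\prime}Pd^{(1)}} .
$$
Let $\bar d$ be the expectation of $d^{(1)}$ given the splits and the shocks outside $J_2$.

For $w$ equal to $d^{(1)}$, $d^{(2)}$ or $\bar d$, sub-Gaussian bounds give $\|W'(w-\nu'm)\|_\infty=O_P(\sqrt{n\ell})$. For $\bar d$ this also uses Jensen's inequality. By SE,
$$
\|P(w-\nu'm)\|^2=O_P(k\ell)=o_P(nkt^2). \tag{15}
$$
Since $\|m\|_n\ge\mu_*\ge\gamma$, the denominator of $\hat\alpha$ is at least $\nu'^2n(\gamma^2-CL^{-1/2})-o_P(n)$.

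The numerator of $\hat\alpha-\alpha_0$ is
$$
\nu'\varepsilon^{(2)\prime}m\ +\ \varepsilon^{(2)\prime}(P\bar d-\nu'm)\ +\ \varepsilon^{(2)\prime}P(d^{(1)}-\bar d).
$$
The first term is $O_P(\sqrt n)=o_P(\rho k)$.

For the second, $P\bar d-\nu'm$ is independent of $\varepsilon^{(2)}$ under $\mathbb Q$, given the splits. Apply (5) to this term divided by $\|P\bar d-\nu'm\|$. By (13)–(15) and Markov's inequality, the term is at most
$$
CL^{-1/8}\big(\sqrt n+\rho k/\sqrt\nu\big)
$$
in absolute value, except with probability $L^{-1/8}+o(1)$.

The third term is at most $\|P\varepsilon^{(2)}\|\,\|P(d^{(1)}-\bar d)\|$ in absolute value. Under $\mathbb Q$, condition on $\hat S$, the splits and the shocks outside $J_2$. Then $\varepsilon^{(2)}$ is 1-sub-Gaussian, and so is $(d^{(1)}-\bar d)/\rho$ by (2).

Let $\tau_r=\sum_{i\in J_r}P_{ii}$, so that $\tau_1+\tau_2\le|\hat S|$. For a 1-sub-Gaussian vector $w$ supported on $J_r$, an independent $\zeta\sim\mathcal N(0,I_n)$, and $0<x<1$,
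$$
\mathrm Ee^{x\|Pw\|^2/2}=\mathrm Ee^{\sqrt x\,\zeta'Pw}\le\mathrm Ee^{x\|(P\zeta)_{J_r}\|^2/2}\le e^{x\tau_r/(2(1-x))}.
$$
For any fixed $\delta>0$, the event $\|Pw\|^2>\tau_r+\delta k$ thus has $\mathbb Q$-probability at most $e^{-c_\delta k}$. By (5) and (13), its $\mathbb P$-probability tends to zero. With probability tending to one, the third term is at most
$$
\rho\sqrt{(\tau_1+\delta k)(\tau_2+\delta k)}\le\rho k\big(\tfrac12+\delta+o(1)\big).
$$

Combine the three terms with the bound on the denominator. Let $n\to\infty$, then $L\to\infty$, and then $\delta,\nu\to0$. This gives $\limsup_n R_n\,n\gamma^2/(2\rho k)\le1$. ∎
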